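\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\amax}{\alpha_{\max}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mbf}{\mathbf}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\bin}{bin}

\title{An Entropy Law for Small Support Mixed Strategies\\
in Large Security Games without Resource Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a security game with general defending requirements, a defender randomizes over sets of targets whose requirements fit into a budget. A deployable strategy should use few such sets. The standard bounds on their number grow with the number of targets, and sampling reduces the error only at a polynomial rate.

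We determine the exact exponential rate for large games without resource sharing. Suppose that the budget is a fixed fraction of the total requirement, each single requirement is negligible, and the values follow a bounded density on a bounded positive interval. Then the best strategy with $k$ pure strategies is $2^{-h(\rho)k+o(k)}$ away from optimal, where $h$ is the binary entropy and $\rho$ is the budget divided by the total requirement of the targets worth defending. A polynomial-time algorithm attains this rate.

For an arbitrary instance without resource sharing, we come within $\eps$ times the largest value of the best $k$-support strategy, using $O(k\log(1/\eps))$ pure strategies and exceeding the budget by less than the largest requirement. If Learning with Errors with subexponential moduli is hard, no polynomial-time algorithm reduces this support to $k\log^{c}(1/\eps)$ for any $c<1/2$, even with uniform requirements.
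\end{abstract}

\section{Introduction}

In a Stackelberg security game, the defender commits to a randomized allocation of a resource $R$, and the attacker then picks the target with the largest expected loss~\cite{Kie09,KCP10}. We study the model of Bai et al.~\cite{Bai22}. Each of the $n$ targets has a value $\alpha_u$, which is lost if $u$ is attacked while holding less resource than its threshold $\theta_u$. Every allocation that the defender may use has to be planned and rehearsed, so the size of the support is itself a cost~\cite{McC18,Bai22}. Unequal probabilities can keep this cost low.

\begin{example}
Take six targets with threshold $1$ and values $10,12,15,20,30,60$, and let $R=3$. The optimal loss is $60/7$, which requires defending target $j$ with probability $j/7$. It suffices to use $\{4,5,6\}$, $\{2,3,6\}$ and $\{1,3,5\}$ with probabilities $4/7$, $2/7$ and $1/7$. Each pure strategy supplies one binary digit to all targets at once.
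\end{example}

When targets do not share resources, Bai et al.\ showed that every fractional strategy with resource $R-\tmax$ can be realized with resource $R$, where $\tmax$ is the largest threshold. Their construction uses $O(n^2)$ pure strategies. They also proposed the \textsf{Patching} heuristic, which in their experiments came within one percent of the optimum with $30$ pure strategies, even for $260{,}000$ targets. Their analysis gives no rate of convergence, and no comparison with the best strategy of a given size. This leaves the following question.

\smallskip
\emph{How much is one more pure strategy worth, and can an efficient algorithm obtain that much?}
\smallskip

Binary expansion alone does not answer it. In the example, each digit happens to be $1$ for exactly $R$ targets. In general, a digit position with too many ones breaks the budget, and one with too few wastes resource that cannot be recovered. Some assumption is also needed for fast convergence.

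\begin{example}
Take $k+1$ targets with value and threshold $1$, and let $R=1$. Any $k$ pure strategies leave some target undefended, so their loss exceeds the optimum by $1/(k+1)$.
\end{example}

\subsection{Our Contributions}

All our results concern the \emph{isolated model}, in which there is no resource sharing. Let $\opt_k(R)$ be the least loss achievable with at most $k$ pure strategies, and let $\opt_m(R)$ be the least loss of any mixed strategy. Logarithms have base $2$, and $h(t)=-t\log t-(1-t)\log(1-t)$.

\paragraph{The Entropy Law.}
Consider games in which the budget is a fixed fraction of the total threshold, each threshold is a vanishing fraction of it, and the values approach a bounded density on a bounded positive interval. In this limit we prove that
\[
\opt_k(R)-\opt_m(R)=2^{-h(\rho)k+o(k)},
\]
where $\rho$ is the ratio of $R$ to the total threshold of the targets whose value exceeds the optimal loss (Theorem~\ref{thm:law}). Thus a pure strategy is worth exactly $h(\rho)$ bits of accuracy.

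The upper bound comes from a polynomial-time algorithm for finite instances (Theorem~\ref{thm:upper}). It applies whenever $\rho$ is bounded away from $0$ and $1$, and only a small share of the threshold belongs to targets that need probability near $0$ or $1$. For such instances it keeps the slack $\tmax$ of~\cite{Bai22}, incurs an error $\eps$, and replaces $O(n^2)$ by about $\log(1/\eps)/h(\rho)$, independently of $n$.

\paragraph{Competing with the Best Small Support.}
For every instance and every $k$, we compute a strategy with loss at most $\opt_k(R)+\eps\amax$, where $\amax$ is the largest value (Theorem~\ref{thm:compete}). It has at most $(k+1)\lceil\log(2/\eps)\rceil$ pure strategies, each using less than $R+\tmax$ resource. For unit thresholds and integral $R$ the budget is not exceeded.

\paragraph{Hardness.}
Assume that Learning with Errors (LWE) with subexponential moduli is hard. Then the factor $\log(1/\eps)$ cannot be improved to $\log^c(1/\eps)$ for any $c<1/2$. Under the same assumption, the smallest support of an optimal strategy cannot be approximated within $n^c$. Both statements hold for unit thresholds, where an optimal strategy is easy to find (Theorem~\ref{thm:hard}).

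\smallskip
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:law} proves the entropy law, and Section~\ref{sec:general} treats arbitrary instances.

\subsection{Other Related Works}

Sampling gives an $\eps$-optimal strategy with support $O(\log n/\eps^2)$ in any zero-sum game with bounded payoffs~\cite{Alt94,LY94}. For general polytopes, the approximate Carath\'eodory problem does require order $1/\eps^2$ vertices~\cite{Mir17}. Frank--Wolfe methods converge geometrically at interior points~\cite{CP19}, but the number of vertices per bit in that bound is the squared ratio of diameter to inner radius, which grows with $n$ here. McCarthy et al.~\cite{McC18} proved that optimizing small support security strategies is \textsf{NP}-hard, and Afiouni et al.~\cite{Afi25} compute sparse commitments by integer programming.

The closest relatives of Theorem~\ref{thm:compete} are the powers-of-two algorithms for decomposing a given flow. They achieve logarithmic ratios when negative weights are allowed~\cite{Cac22} or the graph is width-stable~\cite{Gri24}. Theorem~\ref{thm:hard} is related to the \textsf{NP}-hard problem of writing given numbers as subset sums of few generators~\cite{Col07}, and to the hidden subset sum problem~\cite{NS99}.

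Several of our tools are borrowed. The lower bound is a rate-distortion argument~\cite{CT06}. Spending redundant bits to control the weight of a word is the idea behind balanced codes~\cite{Knu86}. The second moment calculation in Lemma~\ref{lem:code} adapts the use of subset sums as hash functions~\cite{IN96}.

\section{Preliminaries}\label{sec:prelim}

Let $V$ be the set of targets, with positive values $\alpha_u$ and thresholds $\theta_u$. Inputs to algorithms are rational and written in binary.

\begin{definition}[Pure and Mixed Strategy]
A pure strategy is identified with the set $S\subseteq V$ that it defends. Its \emph{load} is $\theta(S)=\sum_{u\in S}\theta_u$. A mixed strategy $(D,\mbf p)$ is a distribution $\mbf p$ on a collection $D$ of pure strategies. We write $x_u$ for the probability that $u$ is defended.
\end{definition}

\begin{definition}[Defending Result]
The defending result of $(D,\mbf p)$ is $\max_u\alpha_u(1-x_u)$. Its minimum over strategies with all loads at most $R$ is $\opt_m(R)$. With the further restriction $|D|\le k$, the minimum is $\opt_k(R)$.
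\end{definition}

\begin{definition}[Demands]
For $0<R<\theta(V)$, the optimal fractional result $\opt_f(R)$ is the unique $L>0$ with $\sum_u\theta_u(1-L/\alpha_u)_+=R$. The \emph{demand} of $u$ is $f_u=(1-L/\alpha_u)_+$, and $u$ is \emph{active} if $f_u>0$.
\end{definition}

Bai et al.~\cite[Lemma~1 and Theorem~2]{Bai22} proved that, for $\tmax<R<\theta(V)$,
\begin{equation}\label{eq:sandwich}
\opt_f(R)\le\opt_m(R)\le\opt_f(R-\tmax).
\end{equation}

We use two elementary rounding tools. The first is the Shapley--Folkman lemma~\cite{Sta69}, and the second is a form of list scheduling~\cite{Gra66}.

\begin{lemma}\label{lem:sf}
Suppose each target $u$ has a random vector $\mbf z_u\in\mathbb Q^d$ with an explicitly given finite distribution. In polynomial time we can change the distributions, without enlarging their supports or changing $\sum_u\theta_u\E[\mbf z_u]$, so that all but at most $d$ of them are point masses.
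\end{lemma}
\begin{proof}
The probabilities form a nonnegative solution of $n+d$ linear equations. A basic solution has at most $n+d$ positive entries, and each target has at least one.
\end{proof}

\begin{lemma}[Leveling]\label{lem:level}
Let $c\ge1$ be an integer and $B\subseteq V$. Let $\mbf z\in[0,c]^V$ be integral outside $B$, with $\sum_u\theta_uz_u\le cR$. In time polynomial in $c$ and the input, we can cut the $c$ unit cells of $[0,c)$ into at most $c+|B|$ intervals and attach a pure strategy to each, so that:
\begin{itemize}
\item[(a)] each $u$ is defended on intervals of total length $z_u$;
\item[(b)] all loads are less than $R+\tmax$;
\item[(c)] strategies in the same cell agree outside $B$.
\end{itemize}
\end{lemma}
\begin{proof}
Start with the empty set on every cell. Insert the targets one at a time, with those of $B$ last. Target $u$ goes to the least loaded intervals of total length $z_u$. This cuts no interval if $u\notin B$, and at most one if $u\in B$.

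Any two loads always differ by at most $\tmax$, because a step that raises only one of them raises the smaller one. The final average load is at most $R$. Hence either all loads equal the average, or the smallest is less than $R$. Both cases give (b).
\end{proof}

\section{Convergence Rate in Large Games}\label{sec:law}

By a \emph{random target} of a set we mean one drawn with probability proportional to its threshold.

\begin{definition}[Large Game]\label{def:large}
A large game is a sequence of instances, indexed by $n$, such that
\begin{itemize}
\item[(a)] $\tmax/\theta(V)\to0$ and $R/\theta(V)\to\rho_0\in(0,1)$;
\item[(b)] all values lie in a fixed interval $[\underline\alpha,\overline\alpha]\subset(0,\infty)$;
\item[(c)] the value of a random target converges in distribution to a variable $\alpha$ with bounded density.
\end{itemize}
Let $L>0$ solve $\E(1-L/\alpha)_+=\rho_0$. The \emph{resource density} of the game is $\rho=\rho_0/\Pr[\alpha>L]\in(0,1)$.
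\end{definition}

\begin{theorem}[Entropy Law]\label{thm:law}
For every large game there is $c>0$, and for every $\gamma\in(0,1)$ there is $C_\gamma$, such that for all $k\ge1$,
\[
c\,2^{-h(\rho)k}\le\liminf_{n\to\infty}\big(\opt_k(R)-\opt_m(R)\big)
\le\limsup_{n\to\infty}\big(\opt_k(R)-\opt_m(R)\big)\le C_\gamma\,2^{-(1-\gamma)h(\rho)k}.
\]
Strategies attaining the upper bound can be computed in time polynomial in $k$ and the input.
\end{theorem}

For example, take thresholds in $[1,10]$, independent uniform real values in $[1,9]$, and $R=0.2\,\theta(V)$. This is the experimental setting of~\cite{Bai22} with real instead of integer values. Here $L\approx4.2$ and $\rho\approx1/3$, so each pure strategy is asymptotically worth about $0.92$ bits.

We derive Theorem~\ref{thm:law} from two statements about finite instances. In both, we are given a vector $\mbf f\in[0,1]^V$, and we write
\begin{equation}\label{eq:setting}
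\Theta=\theta(V),\qquad R=\sum_u\theta_uf_u,\qquad \rho=R/\Theta.
\end{equation}

\subsection{A Lower Bound on the Support}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:setting} with $0<\rho<1$, and let $\eps>0$. Let $H_\eps$ be the entropy of $\lfloor f_u/\eps\rfloor$ for a random target $u$. Let $h^*$ be the maximum of $h$ on $[0,1]\cap[\rho-\tmax/\Theta,\rho]$. If a mixed strategy has loads at most $R$ and $x_u\ge f_u-\eps$ for all $u$, then $|D|\ge(H_\eps-3)/h^*$.
\end{theorem}
\begin{proof}
Enlarge each set in $D$ to a maximal set of load at most $R$. This does not decrease any $x_u$, and every load is now in $(R-\tmax,R]$. Let $Z\in\{0,1\}^D$ record which sets contain the random target $u$. Each coordinate of $Z$ has entropy at most $h^*$, so $\mathrm H(Z)\le|D|h^*$.

The integer $W=\lfloor x_u/\eps\rfloor-\lfloor f_u/\eps\rfloor+1$ is nonnegative. Since $\E x_u\le\rho=\E f_u$, we have $\E W\le2$. The geometric distribution maximizes entropy for a given mean, so $\mathrm H(W)\le3\log3-2<3$. Now $Z$ determines $x_u$, so $Z$ and $W$ determine $\lfloor f_u/\eps\rfloor$. Therefore $H_\eps\le|D|h^*+3$.
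\end{proof}

\subsection{A Matching Upper Bound}

\begin{theorem}\label{thm:upper}
For all fixed rationals $\sigma\in(0,1/4]$ and $\gamma\in(0,1)$ there are constants $\eta,C>0$ with the following property. Assume~\eqref{eq:setting} with $\rho\in[2\sigma,1-2\sigma]$. Let $\delta\in(0,1/2)$ be such that the targets with $f_u\notin[\delta,1-\delta]$ have total threshold at most $\eta\Theta$. Then for every $\eps\in(0,1)$ there is a mixed strategy with loads less than $R+\tmax$, with $x_u\ge f_u-\eps$ for all $u$, and with
\[
|D|\le\frac{\log(1/\eps)}{(1-\gamma)\,h(\rho)}+\frac C\delta .
\]
It can be computed deterministically in time polynomial in the input, $1/\delta$ and $\log(1/\eps)$.
\end{theorem}

We first show how the entropy law follows.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The function $t\mapsto\E(1-t/\alpha)_+$ is strictly decreasing near $L$, and it is the pointwise limit of the corresponding decreasing functions of the instances. Hence $\opt_f(R)$ and $\opt_f(R-\tmax)$ both tend to $L$. By~\eqref{eq:sandwich}, so does $\opt_m(R)$.

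For either of these two budgets, restrict the instance to its active targets. As $\alpha$ has no atoms, the ratio $\rho_n$ given by~\eqref{eq:setting} tends to $\rho$. The demand of a random active target converges in distribution to $1-L/\alpha$ conditioned on $\alpha>L$. This limit has a density bounded by some constant $K$, because the derivative of $1-L/\alpha$ is at least $L/\overline\alpha^2$.

For the lower bound, use the budget $R$. Fix $\eps$ such that $\underline\alpha\eps$ exceeds the $\liminf$ in the theorem. For infinitely many $n$, some strategy with at most $k$ sets has defending result at most $\opt_f(R)+\underline\alpha\eps$. It satisfies $x_u\ge f_u-\eps$ on the active targets. In Theorem~\ref{thm:lower} we have $h^*\to h(\rho)$ and $\lim H_\eps\ge\log(1/(K\eps))$. Thus $\eps\ge2^{-h(\rho)k}/(8K)$.

For the upper bound, use the budget $R-\tmax$. Choose $\sigma$ with $2\sigma<\rho<1-2\sigma$, assume without loss of generality that $\gamma$ is rational, and take $\eta,C$ from Theorem~\ref{thm:upper}. Any fixed $\delta<\min\{1/2,\eta/(2K)\}$ meets its hypothesis for all large $n$. For large $k$, apply it with
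\[
\eps=2^{-\lfloor(1-\gamma)h(\rho_n)(k-C/\delta)\rfloor}.
\]
We obtain at most $k$ sets of load less than $R$, with defending result at most $\opt_f(R-\tmax)+\overline\alpha\eps$. The finitely many smaller $k$ are covered by increasing $C_\gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Notations.}
Let $\ell$ be a large integer, depending only on $\sigma$ and $\gamma$. Choose an integer $b$ with
\[
(1-\gamma)h(\rho)\ell\le b\le(1-\gamma)h(\rho)\ell+2,
\]
and set $Q=2^b$, $\tau=\sigma/(2\ell)$ and $\eta=\tau/4$. Note that $\ell-b\ge\gamma\ell-2$.

A \emph{code} is a vector $\mbf g\in\{0,\dots,Q-1\}^\ell$ with $g_i=2^{i-1}$ for $i\le b$. A \emph{representation} of an integer $a$ is a vector $\mbf z\in\{0,1\}^\ell$ with $\mbf g\cdot\mbf z\equiv a\pmod Q$. The \emph{tail} of $\mbf z$ is $(z_{b+1},\dots,z_\ell)$, and $\bin(\mbf z)=\sum_{i\le b}2^{i-1}z_i$. The \emph{plain} representation of $a$ has a zero tail and $\bin(\mbf z)=a\bmod Q$. We call $a$ \emph{flexible} for $\mbf g$ if the convex hull of its representations contains the box $[\rho-\tau,\rho+\tau]^\ell$.

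\subsubsection{Overview}

We write the demands in base $Q$ and remove their digits, starting from the least significant one. To remove a digit we create $\ell$ pure strategies, with probabilities proportional to the entries of a code. Each target chooses a representation of its digit, which says which of the $\ell$ strategies defend it. So $\ell$ strategies supply $b\approx h(\rho)\ell$ bits.

The choices must make all $\ell$ loads close to $R$ at once. The next lemma shows that there is enough freedom for this at every rate below $h(\rho)$. Once no strategy wastes resource, whatever remains of the demands still fits into the budget, and Lemma~\ref{lem:level} completes the construction.

\begin{lemma}\label{lem:code}
If $\ell$ is large enough in terms of $\sigma$ and $\gamma$, the following holds for all integers $a$ and $a_*$. Let $\mbf g$ be uniform among the codes with $\sum_ig_i\equiv a_*\pmod Q$. Then $a$ is flexible for $\mbf g$ with probability at least $1-\eta$.
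\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:code}}

Hidden constants in this proof depend only on $\sigma$ and $\gamma$. Let $\mbf y$ be one of the $2\ell$ vectors $\rho\mbf 1\pm\sigma\mbf e_i$, and let $\mu$ be the product distribution on $\{0,1\}^\ell$ with mean $\mbf y$. Define
\[
\mu_0=2^{-(1-\gamma/2)h(\rho)\ell},\qquad
\mathcal T=\{\mbf z:\ \mu(\mbf z)\le\mu_0\text{ and the tail of $\mbf z$ is not constant}\}.
\]
Under $\mu$, the variable $-\log\mu(\mbf z)$ is a sum of $\ell$ independent terms in $[0,\log(1/\sigma)]$, and its mean is at least $(\ell-1)h(\rho)$. The tail is constant with probability at most $2(1-\sigma)^{\ell-b}$. Since $h(\rho)\ge h(2\sigma)$, Hoeffding's inequality gives $\mu(\mathcal T)=1-2^{-\Omega(\ell)}$.

Let $I_{\mbf z}$ indicate that $\mbf z$ represents $a$. The entries $g_{b+1},\dots,g_{\ell-1}$ are independent and uniform modulo $Q$, and $\sum_{i>b}g_i\equiv a_*+1$. Hence
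\[
\mbf g\cdot\mbf z\equiv\bin(\mbf z)+z_\ell(a_*+1)+\sum_{b<i<\ell}(z_i-z_\ell)g_i\pmod Q.
\]
For $\mbf z\in\mathcal T$ some coefficient $z_i-z_\ell$ is $\pm1$, so $\E I_{\mbf z}=1/Q$. For distinct $\mbf z,\mbf z'\in\mathcal T$ there are three cases.
\begin{itemize}
\item The tails are equal. Then $\bin(\mbf z)\not\equiv\bin(\mbf z')$, so $I_{\mbf z}I_{\mbf z'}=0$.
\item The tails are complementary. Then $I_{\mbf z}I_{\mbf z'}=1$ implies $\bin(\mbf z)+\bin(\mbf z')+a_*+1\equiv2a$. Given $\mbf z$, only one such $\mbf z'$ satisfies this congruence.
\item Otherwise the two coefficient vectors are nonzero and distinct modulo $2$. They have an odd $2\times2$ minor, which is invertible modulo $Q$. So $I_{\mbf z}$ and $I_{\mbf z'}$ are independent.
\end{itemize}
Thus each $I_{\mbf z}$ has positive covariance with at most two of the indicators, itself included, and these covariances are at most $1/Q$.

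For $\phi:\{0,1\}^\ell\to\{0,1\}$ let $W_\phi=Q\sum_{\mbf z\in\mathcal T}\mu(\mbf z)\phi(\mbf z)I_{\mbf z}$. Then
\[
|\E W_\phi-\E_\mu\phi|\le2^{-\Omega(\ell)},\qquad
\operatorname{Var}W_\phi\le2Q\mu_0\le8\cdot2^{-\gamma h(\rho)\ell/2}.
\]
Apply Chebyshev's inequality to $\phi\in\{1,z_1,\dots,z_\ell\}$ and to all $2\ell$ choices of $\mbf y$. All the bounds $|W_\phi-\E_\mu\phi|\le\tau/4$ hold together, except with probability $\ell^{O(1)}2^{-\Omega(\ell)}$. For large $\ell$ this is at most $\eta=\sigma/(8\ell)$.

Suppose that they hold. For each $\mbf y$, the vector $\hat{\mbf y}=(W_{z_1},\dots,W_{z_\ell})/W_1$ is a convex combination of representations of $a$, and
\[
\|\hat{\mbf y}-\mbf y\|_\infty\le\frac{\tau/2}{1-\tau/4}\le\tau.
\]
Given $\mbf w\in\mathbb R^\ell$, choose the index and the sign in $\mbf y$ according to a coordinate of $\mbf w$ of largest absolute value. Then
\[
\mbf w\cdot(\hat{\mbf y}-\rho\mbf 1)\ge\sigma\|\mbf w\|_\infty-\tau\|\mbf w\|_1\ge\tau\|\mbf w\|_1 .
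\]
The right side is the maximum of $\mbf w\cdot(\mbf v-\rho\mbf 1)$ over $\mbf v$ in the box. So no hyperplane separates a point of the box from the convex hull, and $a$ is flexible.\qed

\subsubsection{The Complete Algorithm}

Call $u$ \emph{extreme} if $f_u\notin[\delta,1-\delta]$. Among the other targets, let $B$ consist of the $\lceil\ell/\sigma\rceil$ with the largest thresholds, or of all of them if there are fewer. We call these \emph{buffers}. Let $U$ be the set of targets that are neither extreme nor buffers. Let $\theta'$ be the largest threshold in $U$, with $\theta'=0$ if $U$ is empty. By construction,
\begin{equation}\label{eq:buffer}
\sigma\,\theta(B)\ge\ell\,\theta'.
\end{equation}

Set $J=\lceil\log(1/\eps)/b\rceil$ and $M=\lceil(\ell+1)/\delta\rceil$. We maintain a counter $F_*$ for the unused probability, and a counter $F_u$ for the unmet demand of each target. Initially
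\[
F_*=MQ^J,\qquad F_u=\lfloor f_uMQ^J\rfloor .
\]
After $j$ rounds, one unit of a counter stands for probability $Q^{j-J}/M$. All counters except those of the buffers remain integral.

\paragraph{Phase A.}
For $j=0,\dots,J-1$, perform the following round. It chooses a code $\mbf g$ and a vector $\mbf z_u\in\{0,1\}^\ell$ for every target.
\begin{enumerate}
\item \emph{Choose the code.} Among the codes with $\sum_ig_i\equiv F_*\pmod Q$, find one for which the targets $u\in U$ with inflexible $F_u$ have total threshold at most $\eta\Theta$. It exists by Lemma~\ref{lem:code} and averaging. Let $X$ consist of these targets and the extreme ones, so that $\theta(X)\le2\eta\Theta$.

\item \emph{Encode $X$.} If $u\in X$ and $f_u\le1-\delta$, let $\mbf z_u$ be the plain representation of $F_u$. If $f_u>1-\delta$, let $\mbf 1-\mbf z_u$ be the plain representation of $F_*-F_u$. In both cases $\mbf z_u$ represents $F_u$.

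\item \emph{Encode $U\setminus X$.} Define $\mbf y\in\mathbb Q^\ell$ by
\[
y_i=\frac{R-\sum_{u\in X}\theta_uz_{ui}}{\Theta-\theta(X)},\qquad\text{so that}\qquad
|y_i-\rho|\le\frac{\theta(X)}{\Theta-\theta(X)}\le4\eta=\tau .
\]
By flexibility, each $u\in U\setminus X$ has a distribution on the representations of $F_u$ with mean $\mbf y$. Apply Lemma~\ref{lem:sf}, and give an arbitrary representation to each of the at most $\ell$ targets that remain random. Then for every $i$,
\[
\Big|\sum_{u\notin B}\theta_uz_{ui}-\big(R-y_i\theta(B)\big)\Big|\le\ell\theta'.
\]

\item \emph{Fill with buffers.} Let $S_i=\{u\notin B:z_{ui}=1\}$. Since $y_i\in[\sigma,1-\sigma]$, inequality~\eqref{eq:buffer} gives $\theta(S_i)\le R\le\theta(S_i\cup B)$. While the load of $S_i$ is below $R$, add one more buffer to it. This defines $z_{ui}$ for $u\in B$, and ensures
\begin{equation}\label{eq:load}
R\le\theta(S_i)<R+\tmax .
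\end{equation}

\item \emph{Update.} Add each $S_i$ to $D$ with probability $g_iQ^{j-J}/M$. Set
\[
F_*\leftarrow\frac{F_*-\mbf g\cdot\mbf 1}{Q},\qquad F_u\leftarrow\frac{F_u-\mbf g\cdot\mbf z_u}{Q}\quad(u\in V).
\]
\end{enumerate}

\paragraph{Phase B.}
Apply Lemma~\ref{lem:level} with $c=F_*$, $z_u=F_u$ and the set $B$. Add the strategy of each interval to $D$, with probability equal to the length of the interval divided by $M$.

\subsubsection{Analysis}

We first check the hypotheses of Lemma~\ref{lem:level}. The inequality $\sum_u\theta_uF_u\le RF_*$ holds initially. Before dividing by $Q$, a round subtracts $\sum_ig_i\theta(S_i)$ from the left side and $R\sum_ig_i$ from the right side. By~\eqref{eq:load}, the inequality is preserved.

Measured in the final unit $1/M$, the total probability spent in Phase~A is at most
\[
\sum_{j<J}\ell(Q-1)Q^{j-J}<\ell .
\]
So the final counters satisfy
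\[
1\le M-\ell\le F_*\le M,\qquad F_u\ge Mf_u-1-\ell,\qquad F_*-F_u\ge M(1-f_u)-\ell .
\]
By the choice of $M$, we have $F_u\ge0$ whenever $f_u\ge\delta$, and $F_u\le F_*$ whenever $f_u\le1-\delta$. If $f_u<\delta$, every round replaces $F_u$ by $\lfloor F_u/Q\rfloor$, so again $F_u\ge0$. If $f_u>1-\delta$, every round replaces $F_*-F_u$ by $\lfloor(F_*-F_u)/Q\rfloor$, so again $F_u\le F_*$. Hence Phase~B is well defined.

The two phases use up all counters exactly. Thus the probabilities sum to $1$, and
\[
x_u=\frac{\lfloor f_uMQ^J\rfloor}{MQ^J}\ge f_u-\eps .
\]
All loads are less than $R+\tmax$. Finally,
\[
|D|\le\ell J+M+|B|\le\frac{\log(1/\eps)}{(1-\gamma)h(\rho)}+\ell+\Big\lceil\frac{\ell+1}\delta\Big\rceil+\Big\lceil\frac\ell\sigma\Big\rceil,
\]
which has the claimed form.

\paragraph{Complexity.}
The numbers of codes, residues and representations are constants, so Step~1 is done by enumeration. Step~3 solves linear programs of polynomial size. There are $J=O(1+\log(1/\eps))$ rounds, and Phase~B has $O(1/\delta)$ cells. This proves Theorem~\ref{thm:upper}.\qed

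\section{Small Support in Arbitrary Instances}\label{sec:general}

An arbitrary instance may need far more pure strategies than the entropy law suggests, as in Example~2. It may also need far fewer, if its demands happen to be subset sums of a few probabilities. We therefore compare directly with $\opt_k(R)$.

\subsection{Competing with the Best Small Support}

\begin{theorem}\label{thm:compete}
Given any instance of the isolated model, an integer $k\ge1$ and $\eps\in(0,1)$, we can compute a mixed strategy with loads less than $R+\tmax$, defending result at most $\opt_k(R)+\eps\amax$, and
\[
|D|\le(k+1)\lceil\log(2/\eps)\rceil .
\]
The running time is polynomial in the input, $k$ and $\log(1/\eps)$.
\end{theorem}

With this running time, some extra resource is necessary unless $\mathsf P=\mathsf{NP}$. Indeed, in the Partition reduction of~\cite[Theorem~1]{Bai22} it is \textsf{NP}-hard to distinguish $\opt_2(R)=1/2$ from $\opt_m(R)\ge1/2+1/(2\theta(V))$.

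The idea of the proof is that one fixed list of probabilities can imitate every distribution on $k$ pure strategies. Let $T=\lceil\log(2/\eps)\rceil$. For each level $j=1,\dots,T$, we take $k$ cells of probability $2^{-j}/k$. For $L\ge0$ define
\[
Z_u(L)=\Big\{\mbf z\in\{0,\dots,k\}^T:\ \frac1k\sum_{j}2^{-j}z_j\ge1-\frac L{\alpha_u}-2^{-T}\Big\},
\]
where $z_j$ is the number of level-$j$ cells that defend $u$. Consider the feasibility problem
\[
(\mathsf{LP}(L))\qquad \mbf z_u\in\conv Z_u(L)\quad(u\in V),\qquad\sum_u\theta_uz_{uj}\le kR\quad(1\le j\le T).
\]

\begin{lemma}\label{lem:lp}
$\mathsf{LP}(L)$ is feasible for every $L\ge\opt_k(R)$. Whenever it is feasible, a solution can be found in polynomial time, with each $\mbf z_u$ given as an explicit convex combination of points of $Z_u(L)$.
\end{lemma}
\begin{proof}
Let $\mbf p$ be a distribution on $S_1,\dots,S_k$ that attains $\opt_k(R)$. Since $\sum_i\lfloor2kp_i\rfloor\ge k$, there are integers $0\le c_i\le2kp_i$ with sum $k$. Then $2\mbf p-\mbf c/k$ is again a distribution on the same sets. Repeating this step $T$ times gives
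\[
\mbf p=\frac1k\sum_{j=1}^T2^{-j}\mbf c^{(j)}+2^{-T}\mbf p',
\]
where $\mbf p'$ is a distribution and each $\mbf c^{(j)}$ is a nonnegative integer vector with sum $k$. The numbers $z_{uj}=\sum_{i:u\in S_i}c^{(j)}_i$ form a feasible solution.

The inequality that defines $Z_u(L)$ can be written as $\sum_j2^{T-j}z_j\ge F$ for an integer $F$. Put $s_T=F$ and $s_{j-1}=\lceil(s_j-z_j)/2\rceil$. The inequality holds if and only if $s_0\le0$. Moreover
\[
s_j=\Big\lceil F2^{j-T}-\sum_{i>j}2^{j-i}z_i\Big\rceil
\]
takes at most $k+1$ values. So $Z_u(L)$ is the set of label sequences of the accepting paths in a layered graph with $O(kT)$ nodes. Unit flows in these graphs express $\mathsf{LP}(L)$ as a linear program of polynomial size. Decomposing the flows into paths gives the convex combinations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compete}]
By bisection on $[0,\amax]$, find $L\le\opt_k(R)+\eps\amax/2$ and a solution of $\mathsf{LP}(L)$. By Lemma~\ref{lem:sf}, we may assume that $\mbf z_u\in Z_u(L)$ outside a set $B$ of at most $T$ targets.

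For each level $j$, apply Lemma~\ref{lem:level} to $(z_{uj})_{u\in V}$ with $c=k$. Give each interval a probability equal to $2^{-j}/k$ times its length. The loads are less than $R+\tmax$, the total probability is $1-2^{-T}$, and $x_u\ge1-L/\alpha_u-2^{-T}$ for all $u$.

Now treat the probabilities of the intervals as nonnegative variables. Fix the total probability of each of the $kT$ cells, and fix $x_u$ for $u\in B$. By Lemma~\ref{lem:level}(c), this also fixes $x_u$ for $u\notin B$. A basic solution of these equations uses at most $kT+T$ strategies. Give the missing probability $2^{-T}$ to one of them. The defending result is at most $L+2^{-T}\amax\le\opt_k(R)+\eps\amax$.
\end{proof}

\subsection{Hardness for Computing Small Support Strategies}

We use LWE in its usual short-secret form.

\begin{assumption}[LWE with Subexponential Moduli]\label{ass:lwe}
For every fixed $\beta\in(0,1)$ and $q=2^{\lceil d^\beta\rceil}$, there is an efficiently samplable distribution $\chi$ on $\{-d,\dots,d\}$ with the following property. Let $A\in\mathbb Z_q^{d\times d}$ be uniform and let $\mbf s,\mbf e\sim\chi^d$ be independent. No randomized polynomial-time algorithm distinguishes $(A,A\mbf s+\mbf e\bmod q)$ from a uniform pair with non-negligible advantage.
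\end{assumption}

The standard choice of $\chi$ is a truncated discrete Gaussian of width $\Theta(\sqrt d)$. The assumption is supported by quantum reductions from approximating worst-case lattice problems within subexponential factors~\cite{Reg09,ACPS09,PRS17}.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:lwe} holds, and fix $0<c<1/2$. Even for unit thresholds, integral $R$ and values in $[1,4]$, no randomized polynomial-time algorithm does either of the following with probability at least $2/3$:
\begin{itemize}
\item[(a)] given $k$ and $\eps$, find a strategy with loads at most $R$, defending result at most $\opt_k(R)+\eps\amax$, and $|D|=O(k\log^c(1/\eps))$;
\item[(b)] approximate the smallest support of an optimal strategy within a factor $n^c$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $\beta<1$ with $\beta/(1+\beta)>c$, and let $N=d\log q=\Theta(d^{1+\beta})$. Suppose we are given vectors $\mbf y_1,\dots,\mbf y_N\in\{0,\dots,q-1\}^d$. Either they are independent and uniform, or $\mbf y_u=A\mbf s_u+\mbf e_u\bmod q$ with a common $A$ and independent $\mbf s_u,\mbf e_u$. By a hybrid argument over $u$, the two cases are indistinguishable.

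For an integer vector $\mbf v$ write $\langle\mbf v\rangle=\sum_{i=1}^dv_iq^{i-1}$. Set
\[
a_u=\langle\mbf y_u\rangle\in[0,2^N),\qquad r=3d\lceil\log(d^2+1)\rceil,\qquad\Lambda=4rd^22^N .
\]
For each $u$ create two targets $u^+$ and $u^-$ with unit threshold, and let $f_{u^\pm}=1/2\pm a_u/\Lambda$. Give each target $v$ the value $1/(1-f_v)\in[4/3,4]$, and set $R=N$. Then $n=2N$. Since $\sum_vf_v=R$ and the defender can choose between $u^+$ and $u^-$ with these probabilities, $\opt_m(R)=1$. Let $k=2r+2$ and $\eps=1/(12n\Lambda)$.

\emph{The LWE case.} Take the entries of $A$ in $\{0,\dots,q-1\}$. Over the integers, $\mbf y_u=A\mbf s_u+\mbf e_u-q\mbf w_u$ with $\|\mbf w_u\|_\infty\le d^2$. As $\langle\cdot\rangle$ is linear, every $a_u$ is an integer combination of the same $3d$ numbers in $[0,2^N]$, with coefficients of absolute value at most $d^2$. Expanding the coefficients in binary gives
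\[
a_u=\sum_{i=1}^rt_{ui}g_i,\qquad t_{ui}\in\{-1,0,1\},\quad0\le g_i\le d^22^N .
\]
For each $i$ take two pure strategies, each with probability $g_i/\Lambda$. Both defend $u^+$ if $t_{ui}=1$, and both defend $u^-$ if $t_{ui}=-1$. If $t_{ui}=0$, the first defends $u^+$ and the second defends $u^-$. These strategies have total probability at most $1/2$. Split the rest equally between the set of all $u^+$ and the set of all $u^-$. Every load is $R$ and $\mbf x=\mbf f$. Hence $\opt_k(R)=1$.

\emph{The uniform case.} Let $K=\lfloor N/8\rfloor$. Suppose that a strategy with at most $K$ sets of load at most $R$ has defending result at most $1+4\eps$. Then $x_v\ge f_v-3\eps$ for all $v$. Since $\sum_vx_v\le\sum_vf_v$, we get $|x_v-f_v|\le3n\eps=1/(4\Lambda)$.

Round the probabilities down to multiples of $1/(8K\Lambda)$. This changes each $x_v$ by at most $1/(8\Lambda)$, so the sets and the rounded probabilities determine all the integers $a_u$. For large $d$, the number of such descriptions is at most
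\[
2^{2NK}(8K\Lambda+1)^K\le2^{4NK}\le2^{N^2/2}.
\]
The vector $(a_u)$ is uniform over $2^{N^2}$ possibilities. So, except with probability $2^{-N^2/2}$, every strategy with defending result at most $1+4\eps$ uses more than $K$ sets.

Finally, $K/k=\Omega(N^{\beta/(1+\beta)}/\log N)$, while $n$ and $\log(1/\eps)$ are $O(N)$. An algorithm for (b) therefore distinguishes the two cases. So does an algorithm for (a): accept if its output has at most $K$ sets, loads at most $R$, and defending result at most $1+4\eps$.
\end{proof}

\section{Conclusion and Future Works}

In large games of the isolated model with a bounded value density, each additional pure strategy is worth $h(\rho)$ bits of accuracy, and this rate is achievable in polynomial time. In arbitrary isolated instances, the best $k$-support strategy can be matched up to $\eps\amax$ with a factor $O(\log(1/\eps))$ in the support and less than $\tmax$ extra resource. Under Assumption~\ref{ass:lwe}, a factor of nearly $\sqrt{\log(1/\eps)}$ is unavoidable.

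Three questions remain. The exponent of $\log(1/\eps)$ in the worst case is only located between $1/2$ and $1$. The constants in Theorem~\ref{thm:upper} are large when $\gamma$ is small, and we have not tested the algorithms experimentally, so short explicit codes would be useful. Lastly, our proofs do not cover resource sharing, and we do not know which networks admit exponential convergence.

\end{document}
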